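\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\D\DeclareMathOperator{\ord}{ord}
\begin{document}

\title{Degree Growth and Arithmetic Complexity of the Fixed-Point Iteration for the Matrix Equation $X+\Phi(X^{-1})=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Phi$ be a nonzero positive linear map on the $n\times n$ Hermitian matrices, and let $r$ be the largest rank of $\Phi(ww^{*})$. This paper studies the iterates $X_{0}=Q$, $X_{k+1}=Q-\Phi(X_{k}^{-1})$ as rational functions of $Q$. Their degree is shown to grow linearly if $r=1$, and exponentially, at a rate between $\sqrt r$ and $r$, if $r\geq2$. This determines the order of the cost of evaluating $X_k$ exactly, for every fixed $\Phi$. The cost is $\Theta(\log k)$ arithmetic operations for $X+A^{*}X^{-1}A=Q$, for $X+A^{*}\overline{X}^{-1}A=Q$, and for one family that reduces to a scalar equation. It is $\Theta(k)$ for every other positive map, even in parallel. The degree equals $1+n(1+r+\cdots+r^{k-1})$ for several large classes, among them all strictly positive maps. When $\Phi$ is invertible and a positive definite solution exists, the exact degree with respect to the initial matrix is also found. The lower bounds concern exact iterates, not approximation of their limit.
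\end{abstract}

\section{Introduction}

The equation $X+A^{*}X^{-1}A=Q$ arises in control, filtering and network theory, and its positive definite solutions are well understood \cite{err}. Zhou, Cai and Lam \cite{zcl} introduced the conjugate equation $X+A^{*}\overline{X}^{-1}A=Q$. They showed that a real representation turns it, together with its fixed-point iteration, into a classical equation of twice the order. Both equations have the form $X+\Phi(X^{-1})=Q$ with a positive linear map $\Phi$. So do equations with several inverse terms, such as that of \cite{lhz}, with or without conjugation.

Two lines of earlier work are relevant here. The first concerns doubling algorithms, which reach the $k$th fixed-point iterate in $O(\log k)$ steps (see \cite{meini,lx}, and \cite{poloni,llxll} for general accounts). Chiang \cite{chiang} treated equations in which $X$ is twisted by an additive and multiplicative involution, which covers the conjugate equation. Conjugate Riccati equations were treated in \cite{lc}. For stochastic Riccati equations, where the unknown occurs in several terms, Guo and Liang \cite{gl} found a doubling iteration, but the order of its matrices is exponential in the number of fixed-point steps represented. For this reason doubling serves only as an inner solver in \cite{hkll}. These works do not decide which equations admit an efficient doubling algorithm.

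The second line concerns degrees. Kung \cite{kung} proved that parallelism speeds up a scalar rational recurrence of degree at least two by only a constant factor. In one variable, degrees multiply under composition. In several variables common factors can cancel, and a nonlinear map can have iterates of polynomially growing degree. Bellon and Viallet \cite{bv} measured this growth by the algebraic entropy. Finding it usually requires an analysis of the singularities of the particular map; see \cite{bt} for a map built from matrix inversion.

In this paper we settle, for every positive map $\Phi$, whether the iteration can be accelerated exactly. The answer depends on one integer, the largest rank $r$ of $\Phi(ww^*)$. The maps with $r=1$ give the classical equation, the conjugate equation, and a family that is essentially scalar. For every other $\Phi$, any algorithm that computes $X_k$ from $Q$ by arithmetic operations and comparisons needs $\Omega(k)$ steps. No semigroup property or matrix structure is assumed of the algorithm, and both $n$ and $\Phi$ are fixed. We also obtain a converse of the reduction in \cite{zcl}: only for these three families can a rational substitution, of any order, turn the iteration into one with a single inverse term. Under additional hypotheses we find the degrees exactly.

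Several ideas in the proofs are borrowed. The passage from degree to cost is the one used in \cite{kung}. Computing degrees by balancing zeros and poles is in the spirit of \cite{halburd}, and following contracted hypersurfaces is the method of algebraic stability \cite{fs}. Our limit of large $Q$ is an anti-integrable limit in the sense of \cite{aa}. The maps with $r=1$ were classified by Davies \cite{davies}.

Section \ref{sec2} formulates the problem and prepares the tools. Section \ref{sec3} proves the degree bounds and the conditions for doubling. Section \ref{sec4} gives exact degrees with respect to $Q$, and Section \ref{sec5} with respect to the initial matrix. Section \ref{sec6} concludes.

\textbf{Notation}: The symbols $A^{\mathrm T}$, $A^{*}$, $\overline A$ and $\adj A$ stand for the transpose, conjugate transpose, conjugate and adjugate of $A$. The unit vectors are $e_i$, and $E_{il}=e_ie_l^{\mathrm T}$. Inequalities between Hermitian matrices refer to the semidefinite order. The adjoint of $\Phi$ for the trace inner product is $\Phi^{\dagger}$, and $\mathrm j=\sqrt{-1}$. By \emph{polarization} we mean the fact that a polynomial $h(u,v)$ with $h(u,\overline u)=0$ for all complex $u$ is zero.

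\section{\label{sec2}Problem Formulation and Preliminary Results}

Let $\Phi\neq0$ be a linear map on the $n\times n$ Hermitian matrices which is \emph{positive}, that is, $\Phi(Y)\geq0$ whenever $Y\geq0$. We consider the equation
\begin{equation}
X+\Phi(X^{-1})=Q \label{eq}
\end{equation}
and its fixed-point iteration
\begin{equation}
X_{0}=Q,\qquad X_{k+1}=Q-\Phi(X_{k}^{-1}). \label{it}
\end{equation}
If (\ref{eq}) has a solution $X>0$, induction gives $X\leq X_{k+1}\leq X_k$, so the iterates converge to the maximal solution. A solution exists whenever $Q\geq I+\Phi(I)$, because the iterates then decrease and stay above $I$.

We extend $\Phi$ complex linearly to all matrices. For example, $Y\mapsto\overline Y$ extends to $Y\mapsto Y^{\mathrm T}$. Put
\[
r=r(\Phi)=\max_{w}\rank\Phi(ww^{*})=\max_{u,v}\rank\Phi(uv^{\mathrm T}),
\]
where the second equality follows by polarization.

For a scalar $\varepsilon\neq0$, the matrices $Z_k=\varepsilon X_k$ satisfy
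\begin{equation}
Z_{k+1}=Z_0-\varepsilon^{2}\Phi(Z_k^{-1}). \label{scale}
\end{equation}
If $Z_0$ is near a given invertible matrix and $\varepsilon$ is small, then $Z_0,\dots,Z_k$ are invertible and $Z_k=Z_0+O(\varepsilon^2)$. Hence, for any linear $\Phi$, the iterate $X_k$ is an invertible matrix of rational functions of the entries of $Q$.

Write a rational matrix in lowest terms as $N/p$, with $N$ a polynomial matrix and $p$ a scalar polynomial. Its \emph{degree} is $\max\{\deg N,\deg p\}$. We denote the degree of $X_k$ by $d_k=d_k(\Phi)$. By (\ref{scale}), $d_k$ is one more than the degree of the denominator of $X_k$. The real coordinates of a Hermitian matrix are linear combinations of its entries, so they give the same degree.

The next lemma is proved in Appendix B.

\begin{lemma}\label{lm1}
Let $k$ and $d$ be fixed.
\begin{enumerate}
\item The linear maps with $d_k(\Phi)\leq d$ form an algebraic set. In particular, this set is closed.
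\item Let $S\in\mathbf C^{n\times m}$ with $m\leq n$, and put $\Phi_S(Y)=S^{*}\Phi(SYS^{*})S$. Then $d_k(\Phi_S)\leq d_k(\Phi)$, with equality if $S$ is invertible.
\end{enumerate}
\end{lemma}

We shall count poles as follows. Let $\pi$ be an irreducible polynomial, and let $\mathcal O$ be the ring of rational functions with no pole along $\pi=0$. The Smith form over $\mathcal O$ expresses a rational matrix as
\begin{equation}
M=\sum_i\pi^{a_i}u_iv_i^{\mathrm T}, \label{smith}
\end{equation}
where the $u_i$, and also the $v_i$, are part of a basis of $\mathcal O^n$. Define
\[
\mu_\pi(M)=\sum_i\max\{0,-a_i\},\qquad \mu(M)=\sum_\pi\mu_\pi(M)\deg\pi .
\]
The number $\mu_\pi(M)$ is the length of the module $(M\mathcal O^n+\mathcal O^n)/\mathcal O^n$, so it is subadditive in $M$. The denominator of $M$ has degree at most $\mu(M)$. For invertible $M$,
\begin{equation}
\ord_\pi\det M=\mu_\pi(M^{-1})-\mu_\pi(M). \label{bal}
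\end{equation}
Finally, let
\[
\mathcal G=\{Z\in\mathbf C^{n\times n}:\det Z=0,\ \rank\Phi(\adj Z)=r\}.
\]
This is a nonempty Zariski open subset of the singular matrices, and its members have rank $n-1$.

\begin{lemma}\label{lm2}
\begin{enumerate}
\item For every rational matrix $M$, we have $\mu_\pi(\Phi(M))\leq r\mu_\pi(M)$.
\item Let $M$ be invertible, with no pole along $\pi=0$ and with generic value there in $\mathcal G$. Put $a=\mu_\pi(M^{-1})$. Then $\Phi(M^{-1})$ has a pole of order $a$, and $\mu_\pi(\Phi(M^{-1}))=ra$.
\item We have $\mu(X_k^{-1})=\mu(X_k)+n$, and
\begin{equation}
d_k\leq1+n(1+r+\cdots+r^{k-1}). \label{up}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\Phi(u_iv_i^{\mathrm T})$ in (\ref{smith}) has entries in $\mathcal O$ and rank at most $r$, so subadditivity gives item 1. In item 2, $M^{-1}$ is the sum of $\pi^{-a}uv^{\mathrm T}$ and a matrix over $\mathcal O$. Modulo $\pi$, the matrix $uv^{\mathrm T}$ is a nonzero multiple of $\adj M$. Thus $\Phi(uv^{\mathrm T})$ has rank $r$ both over $\mathcal O$ and modulo $\pi$, which proves item 2.

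By (\ref{scale}), the numerator and denominator of $\det X_k$ differ in degree by $n$. Summing (\ref{bal}) gives the identity in item 3. Item 1 then yields $\mu(X_k^{-1})\leq n+r\mu(X_{k-1}^{-1})$. Since $\mu(X_0^{-1})=n$ and $d_k\leq1+\mu(X_{k-1}^{-1})$, we obtain (\ref{up}).
\end{proof}

\section{\label{sec3}Necessary and Sufficient Conditions for Doubling}

The main task is to show that cancellation cannot destroy the exponential growth in (\ref{up}). We first treat a normalized case by exhibiting many poles on one real line.

\begin{lemma}\label{lm3}
Let $\Phi$ be a positive map on the $r\times r$ Hermitian matrices, $r\geq2$. Suppose that $\Phi(E_{11})=I$ and that $\gamma_i:=\Phi(E_{ii})_{11}>0$ for $i=2,\dots,r$. Then $d_k\geq r^{(k-9)/2}$.
\end{lemma}

\begin{proof}
Fix $k$ and take
\[
Q=tE_{11}+\lambda\Lambda,\qquad\Lambda=\diag(0,2,3,\dots,r).
\]
Here $t$ is real and $\lambda\to+\infty$. Only finitely many families of intervals will be used, and all estimates are uniform in $t$ on these intervals.

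\textit{Step 1: One step of the iteration.} Let $X=\lambda\Delta+O(1)$ be Hermitian, where $\Delta$ is diagonal and its diagonal entries other than the $i$th are bounded away from zero. Let $s$ be the scalar Schur complement of $X$ at position $(i,i)$. Block inversion gives $s=X_{ii}+O(\lambda^{-1})$ and, if $s\neq0$,
\begin{equation}
X^{-1}=s^{-1}zz^{*}+O(\lambda^{-1}),\qquad z=e_i+O(\lambda^{-1}). \label{schur}
\end{equation}
When $X_j=\lambda\Lambda+O(1)$, denote its Schur complement at $(1,1)$ by $s_j$. Then (\ref{schur}) gives
\begin{equation}
X_{j+1}=Q-s_j^{-1}\bigl(I+O(\lambda^{-1})\bigr)+O(\lambda^{-1}). \label{step}
\end{equation}
If in addition $s_j$ is bounded away from zero, then
\begin{equation}
X_{j+1}=\lambda\Lambda+O(1),\qquad s_{j+1}=t-s_j^{-1}+O(\lambda^{-1}). \label{reg}
\end{equation}

\textit{Step 2: Gates.} Let $\tau=(1+\sqrt5)/2$ and $g(\xi)=\tau-1/\xi$. Then
\[
g(\tau)=1,\qquad g(1)=1/\tau,\qquad g(1/\tau)=0.
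\]
A \emph{gate of level $j$} is a family of compact $t$-intervals, defined for large $\lambda$ and shrinking to $\tau$, on which the following hold: $X_0,\dots,X_{j-1}$ are invertible, $X_j=\lambda\Lambda+O(1)$, and the range of $s_j$ is $[0,1/\lambda]$.

A continuous function that takes the values $a$ and $b$ on an interval maps some compact subinterval exactly onto $[a,b]$. We use this repeatedly. By (\ref{reg}) and $s_0=t$, the function $s_3$ converges uniformly near $\tau$ to a strictly increasing function that vanishes at $\tau$. Hence there is a gate of level 3.

\textit{Step 3: Branching.} We claim that a gate of level $j$ contains $3(r-1)$ disjoint gates, with $r-1$ of them at each of the levels $j+2$, $j+3$ and $j+4$.

For each $i=2,\dots,r$, choose a subinterval on which $\eta=1/(\lambda s_j)$ has range $[i-\frac13,i+\frac13]$. These subintervals are disjoint. On the $i$th one, (\ref{step}) gives
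\[
X_{j+1}=\lambda(\Lambda-\eta I)+O(1).
\]
The Schur complement $\sigma$ of $X_{j+1}$ at $(i,i)$ is continuous and equals $\lambda(i-\eta)+O(1)$. For large $\lambda$ its range therefore contains any prescribed compact interval.

Put $\xi=\tau-\gamma_i/\sigma$ and $(\xi_0,\xi_1,\xi_2)=(0,1/\tau,1)$. For $l=0,1,2$, choose a further subinterval on which $\xi$ has range $[\xi_l-\frac1{10},\xi_l+\frac1{10}]$. These three subintervals are disjoint. On each of them $\xi\leq1.1<\tau$, so $\sigma$ stays in a fixed compact subset of $(0,\infty)$. By (\ref{schur}),
\[
X_{j+2}=Q-\sigma^{-1}\Phi(E_{ii})+O(\lambda^{-1}),\qquad s_{j+2}=\xi+o(1).
\]
On the $l$th subinterval, $\xi,\dots,g^{l-1}(\xi)$ exceed $\frac12$. Applying (\ref{reg}) $l$ times gives $s_{j+2+l}=g^{l}(\xi)+o(1)$. The function $g^l$ is strictly increasing there and vanishes at $\xi_l$. Thus the subinterval contains a gate of level $j+2+l$, as claimed.

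\textit{Step 4: Counting.} Starting from one gate of level 3, we obtain a tree of gates, in which distinct gates of the same level are disjoint. Their numbers satisfy $N_j=0$ for $j<3$, $N_3=1$, and
\[
N_j=(r-1)(N_{j-2}+N_{j-3}+N_{j-4}),\qquad j>3.
\]
In particular $N_5,\dots,N_8\geq1$. With $x=r^{-1/2}\leq2^{-1/2}$, we have
\[
(r-1)(r^{-1}+r^{-3/2}+r^{-2})=1+x(1-x^2-x^3)>1.
\]
Induction gives $N_j\geq r^{(j-8)/2}$ for $j\geq5$.

Each gate of level $k-1$ contains a zero of the nonconstant rational function $s_{k-1}$. By (\ref{step}), this zero is a pole of $X_k$. The denominator of $X_k$ does not vanish identically on our line, since all iterates are regular when $t$ and $\lambda$ are large. Therefore $d_k\geq N_{k-1}$. This proves the bound for $k\geq6$, and for smaller $k$ it is trivial.
\end{proof}

\begin{theorem}\label{th1}
Let $\Phi$ be any nonzero positive map. If $r=1$, then $k/2\leq d_k\leq nk+1$. If $r\geq2$, then
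\[
r^{(k-9)/2}\leq d_k\leq1+n\,\frac{r^{k}-1}{r-1}.
\]
\end{theorem}

\begin{proof}
The upper bounds are (\ref{up}). For the lower bounds we distinguish two cases.

\textit{Case 1: $w^{*}\Phi(ww^{*})w$ is not identically zero.} Scale $w$ so that this quantity is 1. Lemma \ref{lm1} with $S=w$ leads to the scalar iteration $x_{k+1}=t-1/x_k$, $x_0=t$. Its $k$th iterate has degree $k+1$, which settles $r=1$.

Let $r\geq2$. For a vector $w$, put
\[
B=\Phi(ww^{*}),\qquad C=\Phi^{\dagger}(ww^{*}),\qquad H=\{z:w^{*}Bz=0\}.
\]
For generic $w$ we have $\rank B=r$ and $w^{*}Bw>0$. We claim that also $H\not\subset\ker C$. This is clear if $r(\Phi^\dagger)\geq2$. If $r(\Phi^\dagger)=1$, apply Lemma \ref{davies} in Appendix A to $\Phi^\dagger$. The first two forms there would give $r=1$. Hence $\Phi(Y)=(a^{*}Ya)G$, with $\rank G=r$. For generic $w$ we then have $\ker C=a^\perp$ and $H=(Gw)^\perp$, and these differ because $r\geq2$.

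Fix such a $w$ with $w^{*}Bw=1$. The form $B$ has rank $r-1$ on $H$. Its orthonormal systems $(w_2,\dots,w_r)$ in $H$ form a connected real analytic manifold, namely the product of the unitary group of order $r-1$ with $(\ker B)^{r-1}$. Each $w_i$ ranges over a set that spans $H$. Hence a generic system has $w_i^{*}Cw_i>0$ for all $i$. For $S=[w,w_2,\dots,w_r]$ we get
\[
\Phi_S(E_{11})=I,\qquad\Phi_S(E_{ii})_{11}=w_i^{*}Cw_i>0.
\]
Lemmas \ref{lm1} and \ref{lm3} now give the bound.

\textit{Case 2: $w^{*}\Phi(ww^{*})w=0$ for all $w$.} Positivity gives $\Phi(ww^{*})w=0$, and polarization gives $\Phi(uz^{*})u=0$ for all $u,z$. So
\[
T(u,u';z,z')=z'^{*}\Phi(uz^{*})u'
\]
is alternating in $(u,u')$. Taking conjugates shows that it is also alternating in $(z,z')$.

Choose $w_0$ with $\rank\Phi(w_0w_0^{*})=r$, and choose $w_1,\dots,w_r$ orthonormal for this form. Since $w_0$ is in its kernel, these $r+1$ vectors are independent. Take
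\[
S=[\varepsilon^{-1}w_0,\varepsilon w_1,\dots,\varepsilon w_r],\qquad\varepsilon>0.
\]
The coefficients of $\Phi_S$ are the values of $T$ on two pairs of columns of $S$. A coefficient vanishes if one pair has indices $(0,0)$, and it tends to zero with $\varepsilon$ if one pair has two nonzero indices. The remaining coefficients do not depend on $\varepsilon$. Thus $\Phi_S$ converges to a map $\Psi$ with
\[
\Psi(E_{00})=E_{11}+\cdots+E_{rr},\qquad\Psi(E_{ii})=E_{00}\quad(i\geq1).
\]
By Lemma \ref{lm1}, $d_k(\Phi)\geq d_k(\Psi)$.

Let $Q=\diag(t,q_1,\dots,q_r)$, with distinct constants $q_i>0$. The iterates for $\Psi$ are diagonal. Their first entries $x_k$ satisfy $\deg x_0=\deg x_1=1$ and
\[
x_{k+2}=t-h(x_k),\qquad h(x)=\sum_{i=1}^{r}\frac1{q_i-1/x}.
\]
The function $h$ has degree $r$ and is finite at infinity, while $x_k\to\infty$ as $t\to\infty$. Counting poles gives $\deg x_{k+2}=1+r\deg x_k$. Hence $d_k\geq1+r+\cdots+r^{\lfloor k/2\rfloor}$, which implies both lower bounds.
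\end{proof}

We now turn to cost. An \emph{algorithm for $X_k$} is a finite program of real operations $+,-,\times,\div$ and sign tests. It takes the real coordinates of $Q$ as input, and it must return $X_k$ whenever (\ref{eq}) has a positive definite solution. It may depend on $\Phi$ and $k$, and it may use arbitrary real constants. Let $c_k$ be the least worst-case number of arithmetic operations of such an algorithm. Running (\ref{it}) shows that $c_k=O(k)$.

\begin{theorem}\label{th2}
For a nonzero positive map $\Phi$, the following statements are equivalent.
\begin{enumerate}
\item $r=1$.
\item Equation (\ref{eq}) has one of the forms
\[
X+A^{*}X^{-1}A=Q,\quad X+A^{*}\overline X^{-1}A=Q,\quad X+\tr(GX^{-1})\,aa^{*}=Q,
\]
where $G\geq0$ and $a$ is a vector.
\item $c_k=\Theta(\log k)$.
\item $\liminf_{k\to\infty}c_k/k=0$.
\item There are square matrices $B,C,P,W_0$ of some fixed order, rational in $Q$, and a rational map $\mathcal R$, such that the following identities of rational functions are defined and hold for all $k$:
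\[
W_{k+1}=P-CW_k^{-1}B,\qquad X_k=\mathcal R(Q,W_k).
\]
\end{enumerate}
If $r\geq2$, then $c_k\geq\frac{k-9}{2}\log_2r$, so $c_k=\Theta(k)$. With unlimited parallelism, at least $\frac{k-9}{2}\log_2r-2\log_2n-1$ rounds of operations are still needed.
\end{theorem}

\begin{proof}
We first relate cost to degree. The admissible inputs contain an open set. The sign tests divide it into finitely many semialgebraic pieces, and one of these has interior. The operations performed on that piece compute $X_k$ as a rational function. Write all values computed so far over a common denominator. One further operation at most doubles the largest degree, so $c_k\geq\log_2d_k$. Likewise, a value computed in $D$ parallel rounds has degree at most $2^D$. As there are $n^2$ outputs, $d_k\leq1+n^22^D$. Theorem \ref{th1} now gives the last two assertions, the implication $4\Rightarrow1$, and the lower bound in item 3.

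The equivalence $1\Leftrightarrow2$ is Lemma \ref{davies}, and $3\Rightarrow4$ is immediate.

Assume item 2. For the first two forms, Lemma \ref{chiang} in Appendix A and the binary expansion of $k$ give $c_k=O(\log k)$. Item 5 is trivial for the first form. For the second it is the reduction of \cite{zcl}: if
\[
M^{\heartsuit}=\begin{bmatrix}\operatorname{Re}M&-\operatorname{Im}M\\ \operatorname{Im}M&\operatorname{Re}M\end{bmatrix},\qquad
B=\begin{bmatrix}0&I\\I&0\end{bmatrix}A^{\heartsuit},
\]
then $W_k=X_k^\heartsuit$ satisfies $W_{k+1}=Q^\heartsuit-B^{\mathrm T}W_k^{-1}B$. For the third form, $X_k=Q-t_kaa^{*}$ with $t_0=0$, and the Sherman--Morrison formula gives
\[
t_{k+1}=\alpha+\frac{\beta t_k}{1-\gamma t_k},
\]
where $\alpha=\tr(GQ^{-1})$, $\beta=a^{*}Q^{-1}GQ^{-1}a$ and $\gamma=a^{*}Q^{-1}a$. So $t_k$ is obtained from the $k$th power of a $2\times2$ matrix, in $O(\log k)$ operations. Moreover, $W_k=1-\gamma t_k$ satisfies $W_{k+1}=1-\alpha\gamma+\beta-\beta/W_k$. Thus items 3 and 5 hold.

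Finally, assume item 5. Then $W_k$ is a Schur complement in a block tridiagonal matrix with $k+1$ diagonal blocks, built from $B,C,P$ and $W_0$. By Cramer's rule it has degree $O(k)$. Hence $d_k=O(k)$, and Theorem \ref{th1} gives $r=1$.
\end{proof}

\begin{remark}
In \cite{zcl}, the iterates of the conjugate equation appear as Schur complements of block matrices whose order is linear in $k$. Suppose in general that $X_k=L_0-L_1L^{-1}L_2$, with all four matrices affine in $Q$. The denominator of $X_k$ divides $\det L$, so $L$ has order at least $d_k-1$. Exponential order is therefore unavoidable when $r\geq2$.
\end{remark}

\begin{remark}
The substitution $(Q,X_k)\mapsto(\mathrm jQ,\mathrm jX_k)$ replaces $\Phi$ by $-\Phi$. Hence all results on $d_k$, and the lower bounds on cost, also hold for $X-\Phi(X^{-1})=Q$.
\end{remark}

\section{\label{sec4}Sufficient Conditions for the Maximal Degree}

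In this section $n\geq2$. The following lemma shows that cancellation can be excluded for all $k$ by examining the pencils through one singular matrix, which need not be Hermitian.

\begin{lemma}\label{lm4}
Suppose that $Q_0\in\mathcal T\subset\mathcal G$. Suppose also that for each $Z\in\mathcal T$, the pencil $Q_0-y\Phi(\adj Z)$ has determinant of degree $r$ in $y$, and all its singular members belong to $\mathcal T$. Then equality holds in (\ref{up}) for every $k$.
\end{lemma}

\begin{proof}
\textit{Step 1: Behaviour at infinity.} Consider a sequence of pairs $(Q,\varepsilon)$ with $\varepsilon\to0$ and $\varepsilon Q\to Q_0$, at which $X_0,\dots,X_k$ are invertible. We show that, along a subsequence, each $Z_j=\varepsilon X_j$ with $j\leq k$ either has bounded inverse or converges to a member of $\mathcal T$.

This holds for $j=0$. If $Z_j^{-1}$ is bounded, then $Z_{j+1}\to Q_0$ by (\ref{scale}). Suppose instead that $Z_j\to Z\in\mathcal T$. By the singular value decomposition, $Z_j^{-1}=\kappa R+O(1)$, where $\kappa$ is a scalar, $R$ has rank one, and $R\to\adj Z$. Therefore
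\[
Z_{j+1}=Q_0+o(1)-y\Phi(R),\qquad y=\varepsilon^2\kappa.
\]
If $y$ has a finite limit point, then along a subsequence $Z_{j+1}$ converges to a member of the pencil. This limit is invertible or belongs to $\mathcal T$.

Otherwise $y\to\infty$. The matrices $\Phi(R)$ have rank at most $r$, so along a subsequence $\Phi(R)=UV$, with convergent factors of sizes $n\times r$ and $r\times n$. Then $Z_{j+1}^{-1}$ is the leading block of the inverse of
\[
\begin{bmatrix}Q_0+o(1)&U\\V&y^{-1}I_r\end{bmatrix}.
\]
This matrix converges. The determinant of its limit is the coefficient of $y^r$ in the determinant of the pencil, which is nonzero. So $Z_{j+1}^{-1}$ is bounded.

\textit{Step 2: Every polar hypersurface reaches $Q_0$.} Let $X_k^{-1}$ have a pole along an irreducible hypersurface $D=\{\pi=0\}$. The points at infinity of its projective closure are the zeros of the leading form of $\pi$. Each of them is a limit of points from any nonempty Zariski open subset of $D$. By (\ref{scale}), none of them is an invertible matrix. The leading form is therefore a constant times a power of $\det$, and it vanishes at $Q_0$. Consequently there is a sequence of generic points $Q\in D$ and scalars $\varepsilon\to0$ with $\varepsilon Q\to Q_0$.

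\textit{Step 3: No cancellation.} We claim that $X_k$ has no pole along $D$ and that its generic value there lies in $\mathcal G$. Move each point of the sequence from Step 2 slightly, so that $X_0,\dots,X_k$ become invertible. If the displacements are small enough, then $\varepsilon Q\to Q_0$ and $\|Z_k^{-1}\|\to\infty$. If $X_k$ had a pole along $D$, we could also arrange $\|Z_k\|\to\infty$. If it had no pole but its generic value were outside $\mathcal G$, we could arrange that the distance from $Z_k$ to the closed cone $\{\det=0\}\setminus\mathcal G$ tends to zero. Both alternatives contradict Step 1.

Item 2 of Lemma \ref{lm2} now applies at every pole of $X_k^{-1}$. It gives $d_{k+1}=1+\mu(X_k^{-1})$ and $\mu(X_{k+1})=r\mu(X_k^{-1})$. Together with $\mu(X_k^{-1})=\mu(X_k)+n$, this proves the equality.
\end{proof}

\begin{theorem}\label{th3}
Let $\Phi$ be positive and $n\geq2$. The formula
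\begin{equation}
d_k=1+n(1+r+\cdots+r^{k-1}),\qquad k\geq1, \label{exact}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item $\Phi$ is strictly positive, that is, $\Phi(ww^{*})>0$ for all $w\neq0$. Here $r=n$.
\item There are vectors $u,v$ such that $B=\Phi(uv^{\mathrm T})$ satisfies
\[
\rank B=r,\qquad v^{\mathrm T}Bu=0,\qquad Bu\neq0,\qquad v^{\mathrm T}B\neq0.
\]
\item $\Phi(Y)=\sum_{i=1}^{m}A_i^{*}YA_i$ with $m\geq2$, and $A_1^{*}u,\dots,A_m^{*}u$ are linearly independent for some $u$. Here $r=m$.
\item $\Phi(Y)=A^{*}f(Y)A$, where $f$ is any positive map with $r(f)\geq2$, and $A$ lies outside a set of measure zero that depends on $f$. Here $r=r(f)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Item 1:} There are $\beta\geq\alpha>0$ with $\alpha I\leq\Phi(ww^{*})\leq\beta I$ for all unit vectors $w$. Choose $M>\beta/\alpha$ and put
\[
Q_0=\diag(q_1,\dots,q_n)=\diag(0,M,\dots,M^{n-1}).
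\]
By the minimax principle, the roots of $\det(Q_0-y\Phi(ww^{*}))$ are real, and the $i$th lies in $[q_i/\beta,q_i/\alpha]$. These intervals are disjoint, so the roots are simple. Lemma \ref{lm4} applies with $\mathcal T$ the set of Hermitian matrices of rank $n-1$.

\textit{Item 2:} The hypotheses force $r\geq2$. They allow us to choose bases $(u_l)$ and $(v_i)$, with $u_1=u$ and $v_r=v$, such that $[v_i^{\mathrm T}Bu_l]=I_r\oplus0$. Define $Q_0$ by $[v_i^{\mathrm T}Q_0u_l]=J\oplus I_{n-r}$, where $J$ is the upper triangular nilpotent Jordan block of order $r$. Then $\adj Q_0$ is a nonzero multiple of $uv^{\mathrm T}$, and $\det(Q_0-yB)$ is a nonzero multiple of $y^r$. Lemma \ref{lm4} applies with $\mathcal T=\{Q_0\}$.

\textit{Item 3:} Let $\mathcal U$ and $\mathcal V$ be the nonempty Zariski open sets on which the $A_i^{*}u$ and the $v^{\mathrm T}A_i$, respectively, are independent. On $\mathcal U\times\mathcal V$, the matrix $B=\Phi(uv^{\mathrm T})$ has rank $m$. There $Bu=0$ only if all $v^{\mathrm T}A_iu$ vanish, and $v^{\mathrm T}B=0$ only if all $v^{\mathrm T}A_i^{*}u$ vanish. The polynomial $\phi(u,v)=v^{\mathrm T}Bu$ is nonzero, because $\phi(u,\overline u)=\sum_i|u^{*}A_iu|^2$.

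Suppose first that $\phi$ has an irreducible factor $h$ involving both $u$ and $v$. The hypersurface $h=0$ then meets $\mathcal U\times\mathcal V$. If $h$ divided all the bilinear forms $v^{\mathrm T}A_iu$, or all the forms $v^{\mathrm T}A_i^{*}u$, the $A_i$ would be proportional. So a generic point of this hypersurface satisfies item 2.

Otherwise $\phi(u,v)=\phi_1(u)\phi_2(v)$. Since $\phi(u,\overline u)\geq0$, we can write
\[
\sum_i|u^{*}A_iu|^2=|q(u)|^2
\]
with a quadratic form $q$. By Lemma \ref{lm1} we may change the basis.

If $q=u_1^2$, then $u^{*}A_iu$ is bounded, hence constant, on $u_1=1$. Every $A_i$ is then a multiple of $E_{11}$, which is excluded. If $q$ has rank $l\geq3$, write $q=u_1u_2-u_3^2-\cdots-u_l^2$. Then $u^{*}A_iu$ vanishes at
\[
u(x)=(1,\,x_3^2+\cdots+x_l^2,\,x_3,\dots,x_n)^{\mathrm T}.
\]
Polarization gives $u(x')^{*}A_iu(x)=0$ for all $x,x'$. These vectors span $\mathbf C^n$, so $A_i=0$, which is also excluded.

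There remains $q=u_1u_2$. Then $A_i=\alpha_iE_{12}+\beta_iE_{21}$ with $\sum_i\alpha_i\overline{\beta_i}=0$. Hence $m=2$ and $\Phi(Y)=aY_{11}E_{22}+bY_{22}E_{11}$, with $a,b>0$. Lemma \ref{lm4} applies to
\[
\mathcal T=\left\{\begin{bmatrix}x&1\\1&x^{-1}\end{bmatrix}\oplus I_{n-2}:x\neq0\right\},
\]
with any $Q_0$ in this set.

\textit{Item 4:} Choose $u,v$ such that $u$ and $\overline v$ are independent and $B_0=f(uv^{\mathrm T})$ has rank $r(f)$. Choose $x$ with $x^{*}B_0x\neq0$. Since $r(f)\geq2$, there is $z$ with $z^{*}B_0x=0$ and $z^{*}B_0\neq0$. The vectors $x,z$ are independent, so some invertible $A$ satisfies $Au=x$ and $A\overline v=z$. Item 2 applies to this $A$. By Lemma \ref{lm1}, for each $k$ the matrices $A$ for which $d_k$ is smaller form a proper real algebraic set. The union of these sets and the singular matrices has measure zero.
\end{proof}

\begin{example}
Formula (\ref{exact}) needs some hypothesis. Let $n=2$ and $\Phi(Y)=Y_{11}E_{11}+\adj Y$. This is the sum of a classical term and a conjugate term, and $r=2$. With $\delta=\det Q$,
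\[
X_1=(1-\delta^{-1})Q-\delta^{-1}Q_{22}E_{11}.
\]
Along $\delta=1$, the matrix $X_1^{-1}$ has a simple pole with residue proportional to $E_{22}$, and $\Phi(E_{22})=E_{11}$ has rank one. The count in Lemma \ref{lm2} then gives $d_3\leq13$, whereas (\ref{exact}) would give $15$.
\end{example}

\section{\label{sec5}Degree with Respect to the Initial Matrix}

We now fix both $\Phi$ and $Q$, and regard the initial matrix as the input. Put $F(X)=Q-\Phi(X^{-1})$. For invertible $\Phi$, solvability alone prevents cancellation.

\begin{theorem}\label{th4}
Let $\Phi$ be positive and invertible as a linear map, and let (\ref{eq}) have a positive definite solution. Then there are irreducible polynomials $p_0=\det,p_1,p_2,\dots$ in the entries of $X$, with distinct zero sets, such that for $k\geq1$
\[
\det F^{k}=p_k/p_{k-1}^{\,r},\qquad\deg p_k=nr^{k},\qquad\deg F^{k}=nr^{k-1}.
\]
In particular, computing $F^k(X)$ on an open set of Hermitian matrices $X$ requires at least $(k-1)\log_2r$ arithmetic operations, whatever is precomputed from $\Phi$, $Q$ and $k$.
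\end{theorem}

\begin{proof}
Let $X_*>0$ be a solution. If $X<0$, then $F(X)\geq Q\geq X_*$. Monotonicity then gives $X_*\leq F^l(X)\leq Q$ for $l\geq2$. Thus, on the negative definite cone, $(F^l)^{-1}$ is bounded for $l\geq1$ and $F^l$ is bounded for $l\geq2$; here the exponent $-1$ denotes the matrix inverse. The boundary of this cone consists of the matrices $-SS^{*}$ with $S\in\mathbf C^{n\times(n-1)}$. By polarization it is Zariski dense in $\{\det=0\}$. So none of these bounded functions has a pole along $\det=0$. By (\ref{bal}) and item 2 of Lemma \ref{lm2},
\begin{equation}
\ord_{\det}(\det F^l)=\begin{cases}1,&l=0,\\-r,&l=1,\\0,&l\geq2.\end{cases} \label{orders}
\end{equation}

Let $U_j$ be the Zariski open set on which $X,F(X),\dots,F^{j-1}(X)$ are successively invertible. Since $\Phi$ is invertible, $F^j$ maps $U_j$ isomorphically onto a Zariski open set. Hence $U_j\setminus U_{j+1}$ is either empty or dense in an irreducible hypersurface $D_j$. Let $p_j=1$ in the first case, and let $p_j$ be an irreducible equation of $D_j$ in the second. The $D_j$ are distinct, because $D_j$ meets $U_j$ but not $U_{j+1}$. For any rational function $h$, the order of $h\circ F^j$ along $D_j$ equals the order of $h$ along $\det=0$.

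Outside $D_0,\dots,D_k$, the matrix $F^k$ is regular and invertible. Therefore (\ref{orders}) gives $\det F^k=p_k/p_{k-1}^r$, after a rescaling of $p_k$. For invertible $X$, we have $F^k(tX)\to X_{k-1}>0$ as $t\to\infty$. It follows that $\deg p_k=r\deg p_{k-1}=nr^k$, so no $p_j$ is constant.

The only pole of $F^k$ is a simple pole along $D_{k-1}$. The same limit shows that its numerator and denominator have equal degree, so $\deg F^k=nr^{k-1}$. The bound on the cost follows as in Theorem \ref{th2}.
\end{proof}

\begin{example}
Let $n\geq2$ and let $A$ be invertible. The equations
\[
X+A^{*}\bigl((1-\theta)X^{-1}+\theta\overline X^{-1}\bigr)A=Q,\qquad0\leq\theta\leq1,
\]
join the classical equation to the conjugate one. We have $r=1$ at the two endpoints and $r=2$ between them. So $c_k=\Theta(\log k)$ for $\theta\in\{0,1\}$, and $c_k=\Theta(k)$ for every other $\theta$. If $\theta\notin\{0,\frac12,1\}$, then $\Phi$ is invertible, and $\deg F^k=n2^{k-1}$ whenever a positive definite solution exists.
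\end{example}

\section{\label{sec6}Conclusion}

For every nonzero positive map $\Phi$, we have determined the order of the cost of evaluating the fixed-point iterates of $X+\Phi(X^{-1})=Q$ exactly. Apart from one essentially scalar family, only the classical and the conjugate equations allow a sublinear cost, or a rational reduction of the iteration to one with a single inverse term. The obstruction is exponential growth of the degree, which we have computed exactly under the hypotheses of Theorems \ref{th3} and \ref{th4}.

These results do not restrict methods, such as Newton's, that approach the solution along a different sequence. For positive maps not covered by Theorem \ref{th3}, we have located the growth rate of $d_k$ only between $\sqrt r$ and $r$. We do not know whether it always equals $r$.

\section*{Appendix}

\subsection*{A: Results Quoted from the Literature}

\begin{lemma}\label{davies}
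(Chapter 2, Theorem 3.1 in \cite{davies}) A positive linear map on the Hermitian matrices sends every $ww^{*}$ to a matrix of rank at most one if and only if it has one of the forms $Y\mapsto A^{*}YA$, $Y\mapsto A^{*}\overline YA$, or $Y\mapsto\tr(GY)aa^{*}$ with $G\geq0$.
\end{lemma}

\begin{lemma}\label{chiang}
(Proposition 2.1, Remark 2.1 and Lemma 2.1 in \cite{chiang}) Let $f(X)=X$ or $f(X)=\overline X$, and suppose that $X+A^{*}f(X)^{-1}A=Q$ has a positive definite solution. There are triples $(A_i,B_i,Q_i)$, starting from
\[
A_1=f(A)f(Q)^{-1}A,\quad B_1=f(A)f(Q)^{-1}f(A)^{*},\quad Q_1=X_1,
\]
such that for all $i,j\geq1$ we have $Q_i=X_{2i-1}$, $Q_j-B_i>0$, and
\begin{align*}
A_{i+j}&=A_j(Q_j-B_i)^{-1}A_i,\\
B_{i+j}&=B_j+A_j(Q_j-B_i)^{-1}A_j^{*},\\
Q_{i+j}&=Q_i-A_i^{*}(Q_j-B_i)^{-1}A_i.
\end{align*}
\end{lemma}

\subsection*{B: Proof of Lemma \ref{lm1}}

\textit{Item 1:} Put $N_0=Q$, $p_0=1$, and
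\[
p_{j+1}=\det N_j,\qquad N_{j+1}=p_{j+1}Q-p_j\Phi(\adj N_j).
\]
For every linear $\Phi$, we have $p_k\neq0$ and $X_k=N_k/p_k$. The coefficients of $N_k$ and $p_k$ are polynomials in those of $\Phi$. Now $d_k\leq d$ holds exactly when the linear system $p_kN=pN_k$ has a nonzero solution $(N,p)$ of degree at most $d$. This condition is the vanishing of certain minors.

\textit{Item 2:} If $S$ is invertible, the iterates for $(\Phi_S,S^{*}QS)$ are $S^{*}X_kS$, so the degrees agree. By item 1, the inequality extends to all square $S$. For rectangular $S$, apply it to the square matrix $[S,0]$ and restrict to $Q=Q'\oplus I_{n-m}$. The iterates are then $X_k'\oplus I_{n-m}$, where $X_k'$ are the iterates for $(\Phi_S,Q')$. They are regular at a generic point of this affine subspace, so the restriction does not increase the degree.

\end{document}
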